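# Overlapping Edge-colored Clustering in Hypergraphs: The Optimal MaxECC Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider MAXECC with overlapping clusters. Each vertex of an edge-colored hypergraph of rank $r$ may receive up to $b$ colors, an edge is satisfied when all its vertices receive its color, and the satisfied weight is to be maximized. We determine the approximation threshold for every $r\ge2$ and $b\ge1$. It is

$$\rho_{r,b}=\frac1b\int_0^\infty \Pr[\mathrm{Poisson}(t)<b]^{\,r}\,dt ,$$

a normalized waiting time from the generalized birthday problem. We give a randomized LP rounding with ratio $\rho_{r,b}-\varepsilon$ and prove that ratio $\rho_{r,b}+\varepsilon$ is NP-hard. For graphs the threshold is $1-\binom{2b}{b}4^{-b}$. The same algorithm handles vertex-dependent budgets and is optimal for every pattern of budgets on an edge. For unbounded rank and $k\ge b(b+1)$ colors we obtain ratio $(b+1)/k$, which is optimal under the Unique Games Conjecture.

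## 1. Introduction

Clusters in categorical data usually overlap: a researcher publishes in several fields, and an ingredient belongs to several cuisines. We determine exactly how well edge-colored clustering (ECC) can be approximated, under its maximization objective, when each object may join a bounded number of clusters. This answers the question of Srinivasan, Srinivasan and Wu (2026) on overlapping variants for the locally budgeted model, together with the corresponding question of hardness in terms of the rank.

The input to ECC is a hypergraph $H=(V,E,\ell)$. Its vertices are the objects, its edges are multi-way interactions, and $\ell:E\to[k]=\{1,\dots,k\}$ gives the category, or color, of each interaction. The *rank* $r$ is the largest size of an edge. In the locally budgeted model of Crane et al. (2024) and Lee et al. (2025), vertex $v$ receives a set of at most $b_v$ colors. An edge is *satisfied* if each of its vertices receives the edge's color.

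We call the problem of maximizing the satisfied weight LOCAL MAXECC. Ordinary MAXECC is the case $b_v\equiv1$. The problem also has an economic reading. Vertices are goods with $b_v$ copies, colors are bidders, and an edge is a bundle of complementary goods that earns its bidder a bonus. LOCAL MAXECC is then welfare maximization for hypergraph valuations with multiple copies of each good.

### 1.1. Prior Work

Angel et al. (2016) introduced MAXECC on graphs. A series of improvements led to the ratio $0.38$ of Crane et al. (2025), who also treated hypergraphs. Srinivasan et al. (2026) obtained $(1-e^{-r})/r$ by scaling the LP values, and $1/\lceil k/2\rceil$ by dependent rounding. For graphs, Alhamdan and Kononov (2019) proved inapproximability beyond $241/248$.

For $b=1$, stronger results follow from work outside the clustering literature. Abraham et al. (2012) achieve $1/r$ for hypergraph valuations, using the rounding of Kleinberg and Tardos (2002). A matching hardness bound can be extracted from the result of Cardinal and Dumeunier (2008) on $p$-mean set cover, by treating sets as colors. The independent-set algorithm of Hochbaum (1983) gives $2/k$. We recover these values, and our contribution concerns budgets larger than one.

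For such budgets, previous work minimizes the unsatisfied weight. Crane et al. (2024) give a $(b+1)$-approximation, which Lee et al. (2025) show to be optimal under the Unique Games Conjecture (UGC). Crane et al. mention the maximization version, but we know of no earlier analysis of it.

When all edges have distinct colors, the problem is hypergraph $b$-matching. There, rounding with alterations gives a ratio of order $r^{-1/b}$ (Bansal et al., 2012), and Parekh and Pritchard (2016) obtain $1/(r-1+1/r)$. Correlated rounding under a cardinality constraint has also seen recent progress (Naor et al., 2025; Anari et al., 2026; Cesari and Colomboni, 2026). Those schemes preserve marginals, which an optimal rounding for our objective cannot always do (Remark 3.6).

### 1.2. Our Contributions

Let $L_b$ be the average of $b$ independent exponential variables of mean one. For independent $L_{b_1},\dots,L_{b_r}$, define

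$$\rho(b_1,\dots,b_r)=\mathbb E\big[\min(L_{b_1},\dots,L_{b_r})\big],\qquad \rho_{r,b}=\rho(\underbrace{b,\dots,b}_{r}).$$

**(1) An optimal rounding algorithm.** Up to an arbitrarily small error, we satisfy each edge $e$ with $|e|\ge2$ with probability at least its LP value times $\rho((b_v)_{v\in e})$ (Theorem 3.4). If the rank is at most $r$ and all budgets are at least $b$, this gives ratio $\rho_{r,b}-\varepsilon$.

**(2) Matching NP-hardness.** For all $r\ge2$ and $b_1,\dots,b_r$, ratio $\rho(b_1,\dots,b_r)+\varepsilon$ is NP-hard on instances whose edges all have these budgets (Theorem 4.1). This result does not use the UGC.

**(3) Dependent thresholds for few colors.** With a common budget $b$, any rank, and $k\ge b(b+1)$ colors, we obtain ratio $(b+1)/k$ (Theorem 5.1). This is optimal under the UGC (Proposition B.1).

*Table 1.* Approximation ratios by rank. The last three columns are optimal.

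| $r$ | Srinivasan et al., $b=1$ | Abraham et al., $b=1$ | Ours, $b=2$ | Ours, $b=3$ |
|---|---|---|---|---|
| 2 | 0.432 | 0.500 | **0.625** | **0.688** |
| 3 | 0.317 | 0.333 | **0.481** | **0.561** |
| 4 | 0.245 | 0.250 | **0.402** | **0.489** |
| 5 | 0.199 | 0.200 | **0.351** | **0.440** |

**Perspective.** Throw balls at random into $r$ bins until some bin holds $b$ of them. The expected number thrown is $rb\,\rho_{r,b}$ (Klamkin and Newman, 1967). The threshold is therefore the fraction of the total capacity in use when the first bin fills. It is $\Theta(r^{-1/b})$ for fixed $b$, and it tends to $1$ as $b$ grows with $r$ fixed. This constant arises naturally when all LP values are tiny. The main difficulty is to attain it when large and small values compete at the same vertex.

## 2. Preliminaries

### 2.1. Problem Definition

An instance consists of $H=(V,E,\ell)$, weights $w_e\ge0$, and integer budgets $b_v\ge1$. A solution assigns each vertex a set $\lambda(v)\subseteq[k]$ with $|\lambda(v)|\le b_v$. Its value is the total weight of the edges $e$ such that $\ell(e)\in\lambda(v)$ for all $v\in e$. Parallel edges of different colors are allowed, although Theorem 4.1 holds without them (Remark 4.3).

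Giving every vertex the color of largest total weight shows that $\mathrm{OPT}\ge\frac1k\sum_ew_e$.

### 2.2. LP Formulation

The following LP has value at least $\mathrm{OPT}$:

$$\begin{aligned}\max\quad&\sum_{e\in E}w_ez_e\\ \text{s.t.}\quad&\sum_{c\in[k]}x_v^c\le b_v&&\forall v\in V,\\ &z_e\le x_v^{\ell(e)}&&\forall e\in E,\ v\in e,\\ &x_v^c,\ z_e\in[0,1].\end{aligned}\tag{1}$$

### 2.3. Probabilistic Tools

Write $\Gamma_b=bL_b$. Its density, survival function and integrated survival function are

$$f_b(t)=\frac{t^{b-1}e^{-t}}{(b-1)!},\qquad G_b(t)=\Pr[\Gamma_b>t]=\Pr[\mathrm{Poi}(t)<b],$$

$$g_b(t)=\int_0^tG_b=\mathbb E\min(t,\Gamma_b)=\mathbb E\min(b,\mathrm{Poi}(t)).$$

Thus $g_b$ is concave, and $\rho(b_1,\dots,b_r)=\int_0^\infty\prod_iG_{b_i}(b_it)\,dt$. For $s\ge0$, the ratio

$$\frac{f_b(t+s)}{f_b(t)}=\Big(1+\frac st\Big)^{b-1}e^{-s}\tag{2}$$

is nonincreasing in $t>0$. Integrating over $s$ shows that the hazard rate $h_b=f_b/G_b$ is nondecreasing.

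We use three standard observations.

**Observation 1.** If $s\le r$ and $b_1,\dots,b_s\ge b$, then $\rho(b_1,\dots,b_s)\ge\rho_{r,b}$.

Given the average of $b_i$ exponentials, the average of the first $b$ of them has that same conditional mean. Apply Jensen's inequality to the concave function $\min$, and note that adding arguments can only lower a minimum.

**Observation 2.** For concave $\phi$, $p\in[0,1]$ and an integer $n\ge1$,

$$\mathbb E\phi(\mathrm{Poi}(p))\le\mathbb E\phi(\mathrm{Bern}(p)),\qquad \mathbb E\phi(n\cdot\mathrm{Bern}(p))\le\mathbb E\phi(\mathrm{Bin}(n,p)).$$

At integers, $\phi$ lies below the line through its values at $0$ and $1$. On $[0,n]$ it lies above its chord. By conditioning, both replacements can be made within a sum of independent variables.

**Observation 3.** Let $q_i,\hat q_i:[0,\infty)\to[0,1]$ be nonincreasing and integrable for $i\in[r]$. If $\int_0^pq_i\ge\int_0^p\hat q_i-\delta$ for all $i$ and $p$, then $\int\prod_iq_i\ge\int\prod_i\hat q_i-r\delta$.

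A nonincreasing $\omega$ with values in $[0,1]$ is an average of indicators of initial intervals, so $\int(q_i-\hat q_i)\omega\ge-\delta$. Replace the factors one at a time, taking $\omega$ to be the product of the others.

## 3. Rounding by Scores: $(\rho-\varepsilon)$-Approximation

As in Crane et al. (2025) and Srinivasan et al. (2026), each color $c$ draws a uniform threshold $\alpha_c\in(0,1]$ shared by all vertices. In place of a fixed scaling function, each vertex computes its own way of converting thresholds into scores. It then keeps the colors with the highest scores.

### 3.1. The Algorithm

We first choose target acceptance probabilities. As motivation, consider a vertex with many tiny LP values summing to $b$. Let a color of value $x$ and threshold $u$ arrive at time $u/x$, and keep the first $b$ arrivals. The arrivals resemble a Poisson process of rate $b$, so the budget runs out at time $L_b$. This suggests defining

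$$y_{b,x}(u)=\Pr[xL_b>u]=G_b(bu/x),\qquad Y_{b,x}(p)=\int_0^py_{b,x}=\mathbb E\min(p,xL_b).$$

The integral of $y_{b,x}^r$ over $[0,\infty)$ is exactly $x\rho_{r,b}$. Thresholds never exceed $1$, however, so part of this integral is unavailable. For $b=x=1$, what remains is $(1-e^{-r})/r$. To recover the rest, we demand a *bonus* in the overall acceptance probability:

$$\beta_{b,x}=\frac{G_b(\mu)^2}{4\mu f_b(\mu)},\qquad\text{where }\mu=\frac bx.\tag{3}$$

Fix an integer $m\ge2$ and let $J_c=\lceil m\alpha_c\rceil\in[m]$. Consider a vertex with budget $b$, LP values $(x_c)$ and support $C=\{c:x_c>0\}$.

A *score table* is a function $\sigma:C\times[m]\to\mathbb R_{\ge0}$ that is nonincreasing in its second argument. It keeps the $b$ colors with the largest scores $\sigma(c,J_c)$, breaking ties by color index. Define

$$a_\sigma(c,j)=\Pr[c\text{ is kept and }J_c\le j],\qquad T(c,j)=Y_{b,x_c}(j/m)+\beta_{b,x_c}\mathbf 1[j=m].$$

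Algorithm 1 uses multiplicative weights (Arora et al., 2012) to find a random table for which $a_\sigma$ nearly meets all the targets $T$ on average.

---

**Algorithm 1** SCORETABLE Subroutine

**Input:** Values $(x_c)_{c\in C}$, budget $b<|C|$, precision $m$.
**Output:** A random score table.

1. Compute rationals $\tilde T(c,j)\ge0$ with $T-1/m\le\tilde T\le T$.
2. Set $W(c,j)\leftarrow1$ for all $(c,j)\in C\times[m]$.
3. For $t=1,\dots,R$, where $R=\lceil m^2\ln(km)\rceil$:
   - Set $\sigma_t(c,i)\leftarrow\sum_{j\ge i}W(c,j)$ for all $c,i$.
   - Set $d_t\leftarrow a_{\sigma_t}-\tilde T$.
   - Set $W(c,j)\leftarrow W(c,j)\,(1-d_t(c,j)/m)$ for all $c,j$.
4. Return $\sigma_t$ for a uniformly random $t\in[R]$.

---

**Algorithm 2** Rounding for LOCAL MAXECC

**Input:** A solution $(x,z)$ of (1), precision $m$.
**Output:** Color sets $\lambda(v)$.

1. Draw independent uniform $\alpha_c\in(0,1]$ for $c\in[k]$.
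2. For each vertex $v$, with support $C_v=\{c:x_v^c>0\}$:
   - If $|C_v|\le b_v$, set $\lambda(v)\leftarrow C_v$.
   - Otherwise, run SCORETABLE with fresh randomness, and let $\lambda(v)$ be the set of colors kept by the returned table.

---

### 3.2. Key Technical Lemma

The following inequality says that a vertex can afford all its targets, bonuses included.

**Theorem 3.1.** *Let $x_c\in(0,1]$ satisfy $\sum_cx_c\le b$, and let $N$ be a sum of independent Bernoulli variables with arbitrary means $p_c\in[0,1]$. Then $Y_{b,x_c}(1)+\beta_{b,x_c}\le x_c$ for each $c$, and*

$$\sum_cY_{b,x_c}(p_c)+\sum_{c:\,p_c=1}\beta_{b,x_c}\ \le\ \mathbb E\min(b,N).$$

The proof is in Appendix A. Without the bonuses, it would suffice to replace each Bernoulli variable by a Poisson variable. A variable with $p_c=1$ has no variance, so it wastes less capacity than its Poisson replacement. We show that this saving pays for the bonus, however many such variables there are.

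### 3.3. Analysis

The passage from Theorem 3.1 to a selection rule follows the duality behind reduced-form auctions (Border, 1991; Alaei et al., 2012) and contention resolution (Chekuri et al., 2014).

**Lemma 3.2.** *Fix $v$ and $c\in C_v$, and write $b=b_v$, $x=x_v^c$ and $\delta=4/m$. The function $q(u)=\Pr[c\in\lambda(v)\mid\alpha_c=u]$ is nonincreasing, and*

$$\int_0^pq\ge Y_{b,x}(p)-\delta\quad(0\le p\le1),\qquad\int_0^1q\ge Y_{b,x}(1)+\beta_{b,x}-\delta.\tag{4}$$

*Proof.* If $|C_v|\le b$, then $q\equiv1$ and the claim follows from the first assertion of Theorem 3.1. Otherwise, $q$ is nonincreasing because raising $\alpha_c$ can only lower the score of $c$.

Theorem 3.1 gives $T\le1$, so $|d_t|\le1$ and the weights stay positive. Consider one iteration, with weights $W$ and table $\sigma$. For $s>0$, let $N_s$ count the colors whose score exceeds $s$, and let $j_{c'}(s)=|\{i:\sigma(c',i)>s\}|$. Then $N_s$ is a sum of independent Bernoulli variables with means $j_{c'}(s)/m$. Setting $T(c',0)=0$, we obtain

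$$\begin{aligned}\sum_{c',j}W(c',j)\,a_\sigma(c',j)&=\mathbb E\sum_{c'\text{ kept}}\sigma(c',J_{c'})=\int_0^\infty\mathbb E\min(b,N_s)\,ds\\&\ge\int_0^\infty\sum_{c'}T(c',j_{c'}(s))\,ds=\sum_{c',j}W(c',j)\,T(c',j).\end{aligned}$$

The inequality is Theorem 3.1. The last equality holds because $\{s:j_{c'}(s)=j\}$ has length $W(c',j)$.

Since $\tilde T\le T$, the total weight never increases. Every final weight is therefore at most $km$. Using $\ln(1-a)\ge-a-a^2$ for $|a|\le1/2$, we get

$$-\frac1m\sum_td_t(c,j)-\frac R{m^2}\le\ln(km).$$

By the choice of $R$, the average of $d_t(c,j)$ over $t$ is at least $-2/m$. Hence

$$\int_0^{j/m}q=\frac1R\sum_ta_{\sigma_t}(c,j)\ge T(c,j)-\frac3m.$$

Finally, $Y_{b,x}$ is $1$-Lipschitz, so rounding $p$ down to a multiple of $1/m$ costs at most another $1/m$. $\square$

Next we show that the bonuses of two or more vertices make up for the unavailable part of the integral.

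**Lemma 3.3.** *Let $s\ge2$. For $i\in[s]$, let $q_i:(0,1]\to[0,1]$ be nonincreasing and satisfy (4) with parameters $b_i$ and $x_i\in(0,1]$. Then*

$$\int_0^1\prod_iq_i\ \ge\ \mathbb E\min_i(x_iL_{b_i})-s\delta.$$

*Proof.* Write $y_i,Y_i,\beta_i,\mu_i$ for the quantities with parameters $(b_i,x_i)$. Since $Y_i(1)+\beta_i\le1$, there is a $\gamma_i\in[y_i(1),1]$ such that $\hat q_i=\max(y_i,\gamma_i)$ has integral $Y_i(1)+\beta_i$ over $[0,1]$.

Let $u_i\in[0,1]$ satisfy $y_i(u_i)=\gamma_i$. The function $p\mapsto\int_0^p\hat q_i$ equals $Y_i$ on $[0,u_i]$ and is linear on $[u_i,1]$. By (4), the concave function $p\mapsto\delta+\int_0^pq_i$ dominates it on $[0,u_i]$ and at $1$, and hence on all of $[0,1]$. Extending $q_i$ and $\hat q_i$ by zero, Observation 3 gives

$$\int_0^1\prod_iq_i\ge\int_0^1\prod_i\hat q_i-s\delta.$$

Let $P=\prod_iy_i(1)$, and let $\eta_i=\mu_ih_{b_i}(\mu_i)$ be the hazard rate of $y_i$ at $1$. By (3), $\beta_i=y_i(1)/(4\eta_i)$. Since $\hat q_i\ge y_i\ge y_i(1)$ on $[0,1]$,

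$$\int_0^1\Big(\prod_i\hat q_i-\prod_iy_i\Big)\ge\sum_i\beta_i\prod_{j\ne i}y_j(1)=\frac P4\sum_i\frac1{\eta_i}.\tag{5}$$

Hazard rates are nondecreasing, so $y_i(u)\le y_i(1)e^{-\eta_i(u-1)}$ for $u\ge1$. Thus

$$\int_1^\infty\prod_iy_i\le\frac P{\sum_i\eta_i}.\tag{6}$$

By Cauchy–Schwarz, $(\sum_i\eta_i)(\sum_i1/\eta_i)\ge s^2\ge4$, so the gain (5) covers the loss (6). Therefore

$$\int_0^1\prod_i\hat q_i\ge\int_0^\infty\prod_iy_i=\mathbb E\min_i(x_iL_{b_i}).\qquad\square$$

### 3.4. Approximation Guarantee

Let $\rho_e=\rho((b_v)_{v\in e})$ if $|e|\ge2$, and let $\rho_e=\rho(b_v,b_v)$ if $e=\{v\}$.

**Theorem 3.4.** *Let $r\ge2$, $\varepsilon\in(0,1)$ and $m=\lceil4rk/\varepsilon\rceil$. On instances of rank at most $r$, Algorithm 2 runs in time polynomial in the input size and $m$, and for every edge $e$,*

$$\Pr[e\text{ is satisfied}]\ge\rho_ez_e-\varepsilon/k.$$

*Applied to an optimal LP solution, it is a $(\min_e\rho_e-\varepsilon)$-approximation. In particular, it is a $(\rho_{r,b}-\varepsilon)$-approximation when all budgets are at least $b$.*

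*Proof.* Fix $e$ with $z_e>0$, and let $c=\ell(e)$. For $v\in e$, let $F_v(\alpha)$ be the probability, over the choice of $v$'s table, that $v$ keeps $c$. The tables are independent, so $e$ is satisfied with probability $\mathbb E\prod_{v\in e}F_v(\alpha)$.

Each $F_v$ is nondecreasing in every $\alpha_{c'}$ with $c'\ne c$. Harris's inequality (Harris, 1960) states that nonnegative nondecreasing functions of independent variables have an expected product at least the product of their expectations. We apply it conditionally on $\alpha_c$. With $q_v$ as in Lemma 3.2,

$$\Pr[e\text{ is satisfied}]\ge\int_0^1\prod_{v\in e}q_v.$$

If $|e|\ge2$, Lemma 3.3 and $x_v^c\ge z_e$ bound this below by $\rho_ez_e-4r/m$. If $e=\{v\}$, use $q_v\ge q_v^2$ and apply the lemma with $s=2$. Summing over the edges, the total error is at most $\frac\varepsilon k\sum_ew_e\le\varepsilon\,\mathrm{OPT}$. The last assertion follows from Observation 1.

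It remains to bound the running time. Given $J_c$, the other colors outrank $c$ independently, so $a_\sigma(c,j)$ can be computed exactly by dynamic programming. It is a multiple of $m^{-k}$. For $x_c\le1/m$ we may take $\tilde T(c,\cdot)=0$. Otherwise $\mu\le km$, and the targets can be evaluated to the required accuracy in polynomial time. All weights then have polynomial bit length. $\square$

*Remark* 3.5. Letting $m\to\infty$ shows that $\mathrm{OPT}\ge\sum_ew_e\rho_ez_e$ for every feasible solution of (1).

*Remark* 3.6. Algorithm 2 may reject a color whose LP value is $1$, and this is necessary. Take an LP solution for budget one, and add $b-1$ dummy colors of value $1$ at every vertex. A rounding that always keeps such colors has only one slot left. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 4.1 then limits its guarantee over all feasible LP solutions to $1/r$, provided it is efficient.

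## 4. Matching Hardness: $(\rho+\varepsilon)$-Inapproximability

**Theorem 4.1.** *Fix $r\ge2$, positive integers $b_1,\dots,b_r$, and $\varepsilon\in(0,1)$. It is NP-hard to approximate* LOCAL MAXECC *within $\rho(b_1,\dots,b_r)+\varepsilon$. This holds for unweighted $r$-partite $r$-uniform hypergraphs in which every vertex of part $i$ has budget $b_i$.*

We adapt the coverage reduction of Feige (1998) and its extensions to concave coverage (Dudycz et al., 2020; Barman et al., 2021). The passage from coverage bounds to a product objective generalizes the majorization argument of Cardinal and Dumeunier (2008).

### 4.1. The Reduction

A Label Cover instance is a simple biregular bipartite graph with sides $A$ and $B$, together with a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. A labeling $\xi$ satisfies $uw$ if $\pi_{uw}(\xi(u))=\xi(w)$. The value of the instance is the largest fraction of edges satisfied by a labeling.

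For every $\zeta>0$ there are constant-size alphabets for which it is NP-hard to distinguish value $1$ from value at most $\zeta$ (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). One edge at each vertex of $B$ can always be satisfied, so we may assume that these vertices have degree at least $1/\zeta$.

Put $\delta=\varepsilon/(2r)$. Choose an integer $t_0$ with $g_{b_i}(b_it_0)/b_i\ge1-\delta$ for all $i$. Then choose integers $D,M$ and set $\zeta$ so that

$$D\ge\frac{6\max_ib_i}\delta,\qquad M\ge\frac{3Dt_0}\delta,\qquad\zeta=\frac\delta{3D^2M^2}.$$

Let $n=|A|$. The instance is as follows.

- **Colors.** The colors are the pairs $(u,a)\in A\times\Sigma$.
- **Vertices.** Part $V_i$ consists of all tuples $(w;u_1,\dots,u_D;\varphi)$. Here $w\in B$, the $u_j$ are distinct neighbors of $w$, and $\varphi$ maps each label in $\Sigma'$ to a $b_i$-element subset of $[D]$.
- **Eligibility.** Color $(u,a)$ is *eligible* at such a vertex if $u=u_j$ for some $j\in\varphi(\pi_{uw}(a))$. Let $V_i^c\subseteq V_i$ be the set of vertices at which $c$ is eligible.
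- **Edges.** The edges of color $c$ are all tuples in $V_1^c\times\dots\times V_r^c$.

At a uniformly random vertex of $V_i$, each $u_j$ is uniform on $A$. Hence

$$\frac{|V_i^c|}{|V_i|}=\frac Dn\cdot\frac{b_i}D=\frac{b_i}n.\tag{7}$$

In particular, all colors have the same number $K$ of edges. The construction takes polynomial time.

### 4.2. Analysis

Fix a solution $\lambda$, and let $s_i(c)$ be the fraction of $V_i^c$ that receives $c$. Let $S_i:[0,\infty)\to[0,1]$ list the numbers $s_i(c)$ in nonincreasing order, on consecutive intervals of length $1/n$, and vanish afterwards.

**Lemma 4.2.** *If the Label Cover value is at most $\zeta$, then $\int_0^tS_i\le g_{b_i}(b_it)/b_i+\delta$ for all $i$ and all $t\ge0$.*

*Proof.* Write $b=b_i$. For a set $C$ of colors, let $N$ count the colors of $C$ that are eligible at a uniformly random vertex of $V_i$. By (7) and the budget constraint,

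$$\frac1n\sum_{c\in C}s_i(c)\le\frac1b\,\mathbb E\min(b,N).\tag{8}$$

Thus $\int_0^\infty S_i\le1$, which settles the case $t\ge t_0$. The left side of the claimed inequality is piecewise linear, and the right side is concave and increasing. It therefore suffices to bound (8) when $t=|C|/n\le t_0$.

Let $\mathcal L_u=\{a:(u,a)\in C\}$, so that $\mathbb E|\mathcal L_{u_j}|=t$. Call $(w;u_1,\dots,u_D)$ *good* if every $\mathcal L_{u_j}$ has size at most $M$ and the sets $\pi_{u_jw}(\mathcal L_{u_j})$ are pairwise disjoint. By Markov's inequality, the size condition fails with probability at most $Dt_0/M$.

Under any labeling of $A$, two independent random neighbors of a random $w$ project to the same label with probability at most $\zeta$. Otherwise, labeling each $w$ by the projection of a random neighbor would satisfy more than a $\zeta$ fraction of the edges in expectation. Requiring the two neighbors to be distinct can only lower the probability of agreement.

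Now label each $u$ independently by a uniform element of $\mathcal L_u$, or arbitrarily if the list is empty. Two lists of size at most $M$ with intersecting projections produce agreement with probability at least $M^{-2}$. A union bound over pairs shows that

$$\Pr[\text{not good}]\le Dt_0/M+D^2M^2\zeta\le2\delta/3.$$

Fix a good tuple and put $p=b/D$. Each projected label $a'$ comes from exactly one list $\mathcal L_{u_j}$, in which it has some number $n_{a'}$ of preimages. It contributes $n_{a'}\mathbf 1[j\in\varphi(a')]$ to $N$. These indicators are independent $\mathrm{Bern}(p)$ variables.

By Observation 2, replacing each contribution by $\mathrm{Bin}(n_{a'},p)$ can only increase $\mathbb E\min(b,N)$. Moreover, $\mathrm{Bern}(p)$ is stochastically dominated by $\mathrm{Poi}(p/(1-p))$. Hence

$$\mathbb E_\varphi\min(b,N)\le g_b\Big(\frac p{1-p}\sum_j|\mathcal L_{u_j}|\Big).$$

We average over all tuples and apply Jensen's inequality. Since $g_b$ is concave with $g_b(0)=0$ and $g_b\le b$, and since $p\le\delta/6$,

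$$\frac1b\,\mathbb E\min(b,N)\le\frac1b\,g_b\Big(\frac{bt}{1-p}\Big)+\frac{2\delta}3\le\frac{g_b(bt)}{b(1-p)}+\frac{2\delta}3\le\frac{g_b(bt)}b+\delta.\qquad\square$$

*Proof of Theorem 4.1.* Suppose that $\xi$ satisfies every Label Cover edge. Give each vertex all its eligible colors of the form $(u,\xi(u))$. At a vertex of $V_i$ these correspond to the indices $j\in\varphi(\xi(w))$, so there are exactly $b_i$ of them. This solution satisfies $nK$ edges.

Suppose instead that the value is at most $\zeta$. Any solution satisfies exactly $K\sum_c\prod_is_i(c)$ edges. By the rearrangement inequality, this is at most $nK\int\prod_iS_i$. Since $g_b(bt)/b=\int_0^tG_b(bs)\,ds$, Lemma 4.2 and Observation 3 give

$$\int_0^\infty\prod_iS_i\le\int_0^\infty\prod_iG_{b_i}(b_it)\,dt+r\delta=\rho(b_1,\dots,b_r)+\frac\varepsilon2.\qquad\square$$

*Remark* 4.3. Parallel edges can be removed. Identify the colors with distinct elements of $\mathbb F_q$, for a prime $q\in[k,2k]$, and replace each vertex by copies indexed by $\mathbb F_q^4$. For each edge of color $c$, keep the tuples of copies $(\theta_1,\dots,\theta_r)$ with $\langle\theta_1,\theta_2\rangle=c$. No tuple is kept for two colors.

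By the standard bilinear character-sum bound (Lindsey's lemma), for $X_1,X_2\subseteq\mathbb F_q^4$ the density of pairs in $X_1\times X_2$ with inner product $c$ is within $q^{-2}$ of $|X_1||X_2|/q^9$. Consider any solution of the new instance, and form an old solution by sampling one copy of each vertex. The new value divided by $q^{4r-1}$ is then within $kK/q\le K$ of the expected old value. The normalized optima thus differ by at most $K$, which is negligible compared with $nK$.

## 5. Dependent Thresholds: $\frac{b+1}{k}$-Approximation

Now let all budgets equal $b$, with no restriction on the rank. Giving every vertex the same $b$ random colors yields ratio $b/k$. We improve on this by occasionally using thresholds that are coupled so that no budget can be exceeded.

---

**Algorithm 3** Dependent Thresholds for LOCAL MAXECC

**Input:** An optimal solution $(x,z)$ of (1).
**Output:** Color sets $\lambda(v)$.

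1. Choose a uniformly random set $P$ of $b$ colors.
2. With probability $1-\frac1{k-b}$, set $\lambda(v)\leftarrow P$ for all $v$ and stop.
3. Otherwise, draw $s$ uniformly from $[0,\frac1{b+1}]$. Set $\theta_c\leftarrow\frac{1-s}b$ for $c\in P$, and $\theta_c\leftarrow s$ for $c\notin P$.
4. Set $\lambda(v)\leftarrow\{c:1-x_v^c<\theta_c\}$ for all $v$.

---

**Theorem 5.1.** *If $k\ge b(b+1)$, Algorithm 3 is a $\frac{b+1}k$-approximation.*

*Proof.* Since $s\le(1-s)/b$, any $b+1$ of the $\theta_c$ sum to at most $1$. By (1), any $b+1$ of the numbers $1-x_v^c$ sum to at least $1$. Hence the output is feasible.

Fix an edge $e$ and let $d=1-z_e$. Step 4 satisfies $e$ whenever $\theta_{\ell(e)}>d$, so

$$k\Pr[e\text{ is satisfied}]\ge b-\frac b{k-b}\Pr\Big[\frac{1-s}b\le d\Big]+\Pr[s>d].$$

If $d\le\frac1{b+1}$, the right side equals $b+1-(b+1)d=(b+1)z_e$.

Otherwise $\Pr[s>d]=0$. The variable $\frac{1-s}b$ is uniform on $[\frac1{b+1},\frac1b]$, so the right side is at least

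$$b-\frac{b^2}{k-b}\big((b+1)d-1\big).$$

Because $k-b\ge b^2$, this is again at least $(b+1)z_e$. $\square$

Appendix B shows that this ratio is optimal under the UGC.

## 6. Conclusion and Open Problems

For every rank and every pattern of budgets, the approximation threshold of LOCAL MAXECC is the expected minimum of independent normalized Gamma variables, and the basic LP attains it. The same statement holds for welfare maximization with hypergraph valuations and multiple copies of each good.

We leave the following questions open.

- **Few colors:** What is the threshold for unbounded rank when $b<k<b(b+1)$?
- **Joint dependence:** For $b\ge2$, what is the threshold when both $r$ and $k$ are bounded?
- **Explicit scores:** Can a closed-form score depending only on $(b_v,x_v^c,\alpha_c)$ replace Algorithm 1?
- **Shared budgets:** Do similar bounds hold when a global budget is imposed in addition to the local ones?

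## Impact Statement

This work is theoretical. We foresee no societal effects beyond those of clustering and resource allocation in general.

## A. Full Proof of Theorem 3.1

Fix $b$, and write $f,G,h,Y_x,\beta_x$ for $f_b,G_b,h_b,Y_{b,x},\beta_{b,x}$. We begin with two facts about Gamma variables.

**Lemma A.1.** *For $t\ge b$, we have $t\,h(t)^2\ge2/\pi$.*

*Proof.* Since $h$ is nondecreasing, it suffices to take $t=b$. Use (2) and substitute $s=b(e^w-1)$:

$$\frac1{h(b)}=\int_0^\infty\Big(1+\frac sb\Big)^{b-1}e^{-s}\,ds=b\int_0^\infty e^{-b(e^w-1-w)}\,dw\le b\int_0^\infty e^{-bw^2/2}\,dw=\sqrt{\frac{\pi b}2}.\qquad\square$$

The second fact is a known dispersive ordering (Lewis and Thompson, 1981). We include its short proof.

**Lemma A.2.** *Let $1\le j\le b$, and let $\tau,\nu\ge0$ satisfy $G_j(\tau)=G_b(\nu)$. Then $G_j(\tau+t)\le G_b(\nu+t)$ for all $t\ge0$.*

*Proof.* Fix $t$, and define $\Psi$ on $(0,1]$ by $\Psi(G_j(s))=G_j(s+t)$ for $s\ge0$. Its derivative at $G_j(s)$ is $f_j(s+t)/f_j(s)$, which is nonincreasing in $s$ by (2). As $G_j$ is decreasing, $\Psi$ is convex.

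Set $G_j(s)=1$ for $s<0$. Then $G_j(s+t)\ge\Psi(G_j(s))$ for all real $s$. Write $\Gamma_b=\Gamma_j+Z$ with $Z$ independent of $\Gamma_j$. Jensen's inequality gives

$$G_b(\nu+t)=\mathbb E\,G_j(\nu-Z+t)\ge\Psi\big(\mathbb E\,G_j(\nu-Z)\big)=\Psi(G_b(\nu))=G_j(\tau+t).\qquad\square$$

The next lemma compares one certain arrival with a Poisson number of arrivals of mean $\psi$.

**Lemma A.3.** *Let $x\in(0,1]$. Then $Y_x(1)+\beta_x\le x$. Moreover, for every $\nu\ge0$ there is a $\psi\ge0$ such that*

$$\Delta(\nu,\psi):=G(\nu)-\int_\nu^{\nu+\psi}G+Y_x(\psi)-Y_x(1)\ \ge\ \beta_x.$$

*Proof.* Let $\mu=b/x\ge b$ and $\beta=\beta_x$. Note that

$$Y_x(\psi)-Y_x(1)=\frac1\mu\int_\mu^{\mu\psi}G.$$

The density $f$ is nonincreasing on $[b-1,\infty)$, and hence on $[\mu-1,\infty)$. By (3) and Lemma A.1,

$$G(\mu-1)-\int_{\mu-1}^\mu G=\int_{\mu-1}^\mu(\mu-t)f(t)\,dt\ge\frac{f(\mu)}2=2\mu h(\mu)^2\beta\ge\frac4\pi\beta>1.2\beta.\tag{9}$$

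Put $s=0.3\,G(\mu)/f(\mu)$ and $\psi_0=1+s/\mu$. By (3),

$$\frac{sG(\mu)}\mu=1.2\beta,\qquad\frac{s^2f(\mu)}{2\mu}=0.18\beta.$$

Since $G(\mu+t)\ge G(\mu)-tf(\mu)$ for $t\ge0$,

$$Y_x(\psi_0)-Y_x(1)=\frac1\mu\int_\mu^{\mu+s}G\ge1.2\beta-0.18\beta\ge\beta.\tag{10}$$

As $Y_x(\psi_0)\le\mathbb E[xL_b]=x$, this proves the first assertion. For the second, we distinguish two cases.

**Case 1: $\nu\ge\mu-1$.** Take $\psi=\psi_0$. By (10), it suffices to show that

$$\Lambda(\nu)=G(\nu)-\int_\nu^{\nu+\psi_0}G$$

is nonnegative. We have

$$\Lambda'(\nu)=f(\nu)\left(\int_0^{\psi_0}\frac{f(\nu+t)}{f(\nu)}\,dt-1\right).$$

By (2), the expression in parentheses is nonincreasing in $\nu$, so $\Lambda'$ can change sign only from positive to negative. Since $\Lambda(\nu)\to0$ as $\nu\to\infty$, it follows that $\Lambda(\nu)\ge\min(\Lambda(\mu-1),0)$. Finally, (9) gives

$$\Lambda(\mu-1)\ge1.2\beta-\int_\mu^{\mu+s/\mu}G\ge1.2\beta-\frac{sG(\mu)}\mu=0.$$

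**Case 2: $\nu<\mu-1$.** Take $\psi=\nu/(\mu-1)\in[0,1)$, so that $\nu+\psi=\mu\psi$. Consider $\phi(\psi)=\Delta((\mu-1)\psi,\psi)$ on $[0,1]$. For $\psi>0$ and $\nu=(\mu-1)\psi$, differentiation gives

$$\phi'(\psi)=(\mu-1)\big(G(\nu)-G(\nu+\psi)-f(\nu)\big).$$

We have $(b-1)/\nu\le1/\psi$. So for $0\le t\le\psi$, equation (2) yields

$$\frac{f(\nu+t)}{f(\nu)}\le e^{t(1/\psi-1)}\le e^{1-\psi}.$$

Hence $G(\nu)-G(\nu+\psi)\le\psi e^{1-\psi}f(\nu)\le f(\nu)$, and $\phi$ is nonincreasing. Therefore $\phi(\psi)\ge\phi(1)$. This value is the left side of (9), which exceeds $\beta$. $\square$

*Proof of Theorem 3.1.* The first assertion is part of Lemma A.3.

**Exchange step.** Let $2\le j\le b$, $\tau\ge0$ and $x\in(0,1]$. We claim that some $\psi\ge0$ satisfies

$$1+g_{j-1}(\tau)\ \ge\ g_j(\tau+\psi)+Y_x(1)+\beta_x-Y_x(\psi).\tag{11}$$

The left side equals $\mathbb E\min(j,1+\mathrm{Poi}(\tau))=g_j(\tau)+G_j(\tau)$. Choose $\nu\ge0$ with $G_b(\nu)=G_j(\tau)$, and take $\psi$ from Lemma A.3. By Lemmas A.2 and A.3,

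$$g_j(\tau+\psi)-g_j(\tau)\le\int_\nu^{\nu+\psi}G_b\le G_j(\tau)+Y_x(\psi)-Y_x(1)-\beta_x.$$

This is (11).

**Iteration.** Let $I=\{c:p_c=1\}$. If $|I|\ge b$, then $\mathbb E\min(b,N)=b\ge\sum_cx_c$, and the theorem follows from its first assertion.

Otherwise, let $\tau=\sum_{c\notin I}p_c$. Observation 2 gives

$$\mathbb E\min(b,N)\ge|I|+g_{b-|I|}(\tau).$$

Apply (11) once for each $c\in I$, with $j=b-|I|+1,\dots,b$ in turn. This produces numbers $\psi_c\ge0$ such that

$$\mathbb E\min(b,N)\ge g_b\Big(\tau+\sum_{c\in I}\psi_c\Big)+\sum_{c\in I}\big(Y_{x_c}(1)+\beta_{x_c}-Y_{x_c}(\psi_c)\big).\tag{12}$$

Set $\psi_c=p_c$ for $c\notin I$. Since $\sum_cx_c\le b$,

$$g_b\Big(\sum_c\psi_c\Big)=\mathbb E\min\Big(\sum_c\psi_c,\ bL_b\Big)\ge\sum_c\mathbb E\min(\psi_c,x_cL_b)=\sum_cY_{x_c}(\psi_c).$$

Substituting this into (12) proves the theorem. $\square$

## B. Tightness of the $\frac{b+1}{k}$ Approximation Ratio

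We use the following theorem of Khot and Regev (2008). Assume the UGC, and fix $b\ge1$ and $\delta>0$. Given a $(b+1)$-uniform hypergraph with vertex weights summing to $1$, it is NP-hard to distinguish between these two cases:

- Some independent set has weight at least $\frac b{b+1}-\delta$.
- Every independent set has weight at most $\delta$.

Here a set is independent if it contains no entire edge. A proof of the UGC has recently been announced (OpenAI, 2026). We keep it as an explicit hypothesis.

**Proposition B.1.** *Assume the UGC. For all $k>b\ge1$ and $\varepsilon>0$, it is NP-hard to approximate* LOCAL MAXECC *with $k$ colors and common budget $b$ within $\frac{b+1}k+\varepsilon$.*

*Proof.* We extend the copying argument that Feige and Reichman (2011) use for graphs. Let $\mathcal H$ be a hypergraph as above.

Create a vertex $(S,\chi)$ for every edge $S$ of $\mathcal H$ and every injection $\chi:S\to[k]$. For each vertex $u$ of $\mathcal H$ and each $c\in[k]$, create an edge $e_{u,c}$ with color $c$ and the weight of $u$. It consists of one private vertex and all $(S,\chi)$ with $u\in S$ and $\chi(u)=c$.

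Each $(S,\chi)$ lies in exactly $b+1$ edges, and their colors are distinct. A family of edges can therefore be satisfied simultaneously if and only if it omits at least one edge at every $(S,\chi)$.

If $I$ is independent in $\mathcal H$, the family $\{e_{u,c}:u\in I,\ c\in[k]\}$ has this property. In the first case, then, $\mathrm{OPT}\ge k(\frac b{b+1}-\delta)$.

Conversely, fix a solution, and let $I$ be the set of $u$ for which at least $b+1$ of the edges $e_{u,c}$ are satisfied. Suppose that $I$ contained an edge $S$. We could then greedily choose distinct colors $\chi(u)$ for $u\in S$ with every $e_{u,\chi(u)}$ satisfied, which would violate the budget at $(S,\chi)$. Hence $I$ is independent, and in the second case $\mathrm{OPT}\le b+k\delta$.

The ratio of the two bounds tends to $(b+1)/k$ as $\delta\to0$. $\square$
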